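# Exact RLT relaxations of polylogarithmic level for the maximum edge-weighted clique problem with perturbed node weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(s,t)$ inequalities for the maximum edge-weighted clique problem come from the second level of the reformulation-linearisation technique (RLT). This paper asks which level is needed to solve the problem. We take $n$ nodes, arbitrary fixed edge weights in $[-1,1]$, and independent node weights with densities at most $\phi/n$, where $\phi\ge2$. With probability at least $1-1/n$, the RLT relaxation of level $O(\phi^2\log\phi\,\log^2n)$ is *exact*. For fixed $\phi$, a branch-and-bound algorithm that uses a fixed level has a tree of polynomial size with the same probability. Both results extend to smooth 0-1 polynomials of fixed degree over any matroid. For $\phi$ above an absolute constant, exactness can require level $\Omega(\phi^2)$ if $\phi\le\sqrt n$, and level $\Omega(\phi\log n)$ if $\phi\le n^{1/20}$.

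**Keywords:** Edge-weighted clique problem, Reformulation-linearisation technique, Cutting planes, Branch-and-bound, Smoothed analysis, 0-1 polynomial programs.

## 1 Introduction

An instance of the maximum edge-weighted clique problem (MEWCP) consists of a complete graph on $N=\{1,\dots,n\}$, $n\ge2$, node weights $w_i$, edge weights $c_{ij}$ and an integer $b$. One seeks a heaviest clique with at most $b$ nodes:

$$\max\Big\{\sum_{i\in N}w_ix_i+\sum_{i<j}c_{ij}x_ix_j:\ \sum_{i\in N}x_i\le b,\ x\in\{0,1\}^n\Big\}.\tag{1}$$

The problem arises in facility dispersion and is strongly NP-hard. Exact methods usually replace $x_ix_j$ by a variable $y_{ij}$ and add cutting planes, see [14, 22]. Djeumou Fomeni *et al.* [10] obtained such cuts by multiplying a constraint by factors in two variables $x_s$ and $x_t$. Djeumou Fomeni [9] showed that many of these $(s,t)$ inequalities define facets for the MEWCP, and proposed them as a tool for exact algorithms. Multiplying by factors in $k$ variables gives level $k$ of the RLT hierarchy [21].

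Can cuts of this kind close the whole gap? In the worst case, no small system can. For $b\ge n/2$, the Boolean quadric polytope on $\lfloor n/2\rfloor$ nodes is a face of the MEWCP polytope. Hence a linear formulation that is exact for all weights has $2^{\Omega(n)}$ constraints [12].

In this paper, we show that a perturbation of the node weights removes this obstruction. Fix any edge weights in $[-1,1]$, and let the $w_i$ be independent with densities at most $\phi/n$, where $\phi\ge2$. For example, one may take arbitrary node weights and add uniform noise from $[0,n/\phi]$. This changes the weight of a clique by at most $bn/\phi$. When $b$ is proportional to $n$ and $\phi$ is a large constant, that is a small fraction of what the edges can contribute. We prove the following.

- With probability at least $1-1/n$, level $O(\phi^2\log\phi\,\log^2n)$ is exact (Theorem 1). For fixed $\phi$, this is a linear program of quasi-polynomial size whose constraints do not depend on the weights.
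- With branching, level $O(\phi^2\log^3\phi)$ suffices. For fixed $\phi$, the tree has polynomial size with the same probability (Theorem 2).
- The exponent 2 of $\phi$ in Theorem 1 cannot be lowered. For large fixed $\phi$, some instances need level $\Omega(\log n)$ (Theorem 3).

Theorems 1 and 2 are proved for smooth polynomial objectives and any matroid constraint. Their main ingredient is a growth inequality, which bounds the objective at every fractional point in terms of the slack that the point leaves in the McCormick inequalities.

Section 2 reviews earlier work and the tools that we borrow. Sections 3, 4 and 5 prove the three theorems.

## 2 Literature review

On dense problems, a fixed RLT level is known to give a small additive error [11, 24]. The conditioning method of [3, 20], on which we build, gives error $O(n^2/\sqrt k)$ at level $k$. Its limits are studied in [15]. These results do not give exactness. Exactness of relaxations is known under other hypotheses, such as stability of the optimum [17] or a random quadratic form [7]. Polynomial branch-and-bound trees are known for random *linear* 0-1 programs with a fixed number of constraints [8]. Koehler *et al.* [16] treat the related task of sampling from approximately low-rank quadratic models at positive temperature.

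### 2.1 The RLT hierarchy

Let $P\subseteq[0,1]^n$ be described by affine inequalities $\ell(x)\ge0$, including the bounds on the variables. A *bound product* of order $t$ is a product of $t$ factors $x_i$ or $1-x_i$ in distinct variables. Products are always reduced using $x_i^2=x_i$.

A *level-$k$ solution* for $P$ is a linear functional $L$ on multilinear polynomials of degree at most $k+1$ such that $L(1)=1$ and $L(J\ell)\ge0$ for every constraint $\ell$ and every bound product $J$ of order at most $k$. Its *mean* is the point $p\in P$ with $p_i=L(x_i)$. For (1), level 2 contains the linearised cubic inequalities of [9, 10], and so implies the $(s,t)$ inequalities.

We use two standard facts.

- On any $k+1$ variables, $L$ is the expectation under a probability distribution.
- If $J$ has order $t\le k$ and $L(J)>0$, then $L_J(h)=L(Jh)/L(J)$ is a level-$(k-t)$ solution.

To *condition on* a set of variables is to pick a bound product $J$ in those variables with probability $L(J)$ and pass to $L_J$. We have $\mathbb E\,L_J(h)=L(h)$ whenever $L_J(h)$ is defined.

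### 2.2 Perturbed 0-1 polynomial programs

From now on, $P=\{x\in[0,1]^n:x(A)\le\operatorname{rk}(A)\text{ for }A\subseteq N\}$ is the polytope of a matroid, and $X=P\cap\{0,1\}^n$. We consider

$$z^*=\max\{f(x):x\in X\},\qquad f(x)=w^Tx+g(x),$$

under the following assumptions.

**(A1)** $g$ is a fixed multilinear polynomial of degree at most $d$, where $d\ge2$. Its mixed partial derivatives satisfy $|\partial_Sg|\le n^{2-|S|}$ on $[0,1]^n$ for all $|S|\ge2$.

**(A2)** The $w_i$ are independent and have densities at most $\phi/n$, where $\phi\ge2$.

Up to scaling, (A1) is the smoothness condition of Arora *et al.* [2]. It holds if every monomial of degree $j\ge2$ has a coefficient of absolute value at most $n^{2-j}/e$. The bounded-density model (A2) is that of Beier and Vöcking [4]. Problem (1) with $|c_{ij}|\le1$ is the case of a uniform matroid and $d=2$. For $k\ge d-1$, let $z_k$ be the maximum of $L(f)$ over level-$k$ solutions.

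For $p\in[0,1]^n$, put

$$V_i=p_i(1-p_i),\qquad V(p)=\sum_iV_i,\qquad \Phi(p)=\sum_{i,j\in N}\min\{V_i,V_j\},\qquad \tilde f=f-\tfrac12V.$$

By (A1), $\tilde f$ is convex along every direction $e_i$ and $e_i-e_j$.

For $p\in P$, a set $A$ is *tight* if $p(A)=\operatorname{rk}(A)$. Group the fractional coordinates of $p$ into *blocks*, placing two coordinates together when they lie in the same tight sets. A block is *free* if it lies in no tight set. All tight constraints stay tight along $e_i-e_j$ when $i$ and $j$ share a block, and along $e_i$ when $i$ is in a free block. The next lemma is a form of pipage rounding [1, 5].

**Lemma 1.** *Let $p\in P$. Every block $B$ that is not free has $p(B)\in\mathbb Z$. Moreover, there is a random $x\in X$ with $\mathbb Ex=p$ and $\mathbb Ef(x)\ge\tilde f(p)$. In particular, $\tilde f(p)\le z^*$.*

*Proof.* By submodularity, tight sets are closed under union and intersection. Let $A$ be the smallest tight set containing $B$, and let $A'$ be the largest tight subset of $A$ that avoids $B$. The fractional coordinates in $A\setminus A'$ are exactly those of $B$, so $p(B)$ is an integer.

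Thus, at a fractional point, one can move both ways along some $e_i$ or $e_i-e_j$ within the minimal face. Move to a random endpoint of this segment, preserving the mean. The expectation of $\tilde f$ does not decrease and the dimension of the face drops. Repeat until the point is integral. □

We also need the isolation lemma [19, 4].

**Lemma 2.** *Let $\gamma=1/(4\phi n^2)$. With probability at least $1-1/(2n)$, there is a unique optimum $x^*$, and $f(x)\le z^*-\gamma\|x-x^*\|_1$ for all $x\in X$.*

*Proof.* If both values of $x_i$ are feasible, the best objective values with $x_i=1$ and with $x_i=0$ differ by $w_i$ plus a function of the other weights. This difference lies in $[-\gamma n,\gamma n]$ with probability at most $2\gamma\phi$. Take a union bound over $i$. □

## 3 Exactness proof

Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1.** *Assume (A1) and (A2). There is $k=O(d\,\phi^2\log\phi\,\log^2n)$ such that, with probability at least $1-1/n$, we have $z_k=z^*$ and every optimal level-$k$ solution has mean $x^*$.*

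We fix

$$\varepsilon=\frac1{1600\phi},\qquad \sigma=2400(\phi+\log_2n),$$

and note that $\varepsilon\sigma\ge1$.

### 3.1 A growth inequality

Let $v_i(p)=\min\{p_i,1-p_i\}$, so that $V_i\le v_i\le2V_i$. At $x=p$, the McCormick inequalities confine $y_{ij}$ to an interval of length $\min\{v_i,v_j\}$. Thus $\Phi$ measures the total freedom that they leave to the product variables.

**Proposition 1.** *With probability at least $1-1/(2n)$,*

$$f(p)\le z^*-\varepsilon\Phi(p)+\varepsilon\sigma V(p)\qquad\text{for all }p\in P.\tag{2}$$

The idea is to reward fractional coordinates and to show that the rewarded problem still has few of them, because each one confines a node weight to a short interval.

*Proof.*

**1. Rewards.** Let $h$ be the largest power of $1/2$ with $h\le1/(2n^2)$. A *profile* is a non-increasing function $a$ on $(0,1/2]$ that is constant on each of $(0,h],(h,2h],(2h,4h],\dots,(1/4,1/2]$ and takes values in $\{0,1,2,4,\dots,2^{\lfloor\log_2n\rfloor}\}$. There are at most $2^{\log_2(1/h)+\log_2n+1}\le8n^3$ profiles. For each one, define

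$$\omega(t)=\frac1{100\phi}\int_0^ta,\qquad G(p)=\tilde f(p)+\sum_i\omega(v_i(p)).$$

The function $u\mapsto\omega(\min\{u,1-u\})$ is concave, and is linear between consecutive multiples of $h$. Let $\kappa(u)\ge0$ be the drop in its slope at $u\in h\mathbb Z\cap(0,1)$. For $t\in h\mathbb Z\cap(0,1/2]$,

$$\sum_{t\le u\le1-t}\kappa(u)=\frac{2a(t)}{100\phi}.\tag{3}$$

**2. The maximum of $G$ on $P$ is attained on the grid $h\mathbb Z^n$.** Choose a maximiser with the fewest off-grid coordinates and, subject to this, in a face of least dimension. Suppose that coordinate $i$ is off the grid. Its block is free or, by Lemma 1, contains another off-grid coordinate $j$. Along $e_i$ or $e_i-e_j$ respectively, $G$ is convex, and hence constant, until a coordinate reaches the grid or a new constraint becomes tight. This contradicts the choice.

Almost surely the maximiser on the grid is unique. Call it $q$.

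**3. Each fractional coordinate confines a weight.** In each non-free block of $q$, call the first index $j$ that minimises $\kappa(q_j)$ the *reference*. Call all other fractional indices *ordinary*.

Let $i$ be ordinary, with reference $j$. A constraint that is not tight at $q$ has slack at least $h$, so $q\pm h(e_i-e_j)\in P$. Write

$$G\big(q\pm h(e_i-e_j)\big)-G(q)=\pm hw_i+\beta^\pm,$$

where $\beta^\pm$ depend only on $q$ and $w_j$. Both differences are non-positive, so $\beta^-/h\le w_i\le-\beta^+/h$. By convexity of $\tilde f$, this interval has length at most $\kappa(q_i)+\kappa(q_j)\le2\kappa(q_i)$. If $i$ is in a free block, the moves $\pm he_i$ give an interval of length at most $\kappa(q_i)$ that depends only on $q$.

**4. There are few ordinary indices.** Let $\nu(t)$ count the ordinary indices with $v_i(q)\ge t$. Fix a grid value $t$, a set $R$ of $r$ indices, and grid values $u_i\in[t,1-t]$ for $i\in R$.

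Condition on the weights outside $R$. The best grid point whose coordinates on $R$ equal $u$ does not depend on the weights in $R$. It is therefore determined, together with its blocks and references. If this point is $q$ and all indices of $R$ are ordinary, then the references lie outside $R$, and Step 3 places each $w_i$, $i\in R$, in a determined interval. This has probability at most $\prod_{i\in R}2\kappa(u_i)\phi/n$. Summing over $u$ by (3), and then over $R$, gives

$$\Pr[\nu(t)\ge r]\le\binom nr\Big(\frac{4a(t)}{100n}\Big)^r\le\Big(\frac{4e\,a(t)}{100r}\Big)^r.$$

Put $r_0=\log_2(32n^6)$ and $r=\lceil a(t)/4+r_0\rceil$. The bound is then at most $2^{-r_0}$. There are at most $8n^3$ profiles and $2n^2$ grid values of $t$. So, with probability at least $1-1/(2n)$, every profile satisfies

$$\nu(t)\le a(t)/4+r_0\qquad\text{for all }t\in(0,1/2].\tag{4}$$

Here we used that $a$ and $\nu$ are unchanged when $t$ is rounded up to the grid. We assume (4) from now on.

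**5. The reward at $q$ is small.** A non-free block has an integer sum. Hence the value $v_j(q)$ of its reference is at most the sum of the other values $v_i(q)$ in the block. Since $\omega$ is concave and non-decreasing with $\omega(0)=0$, the references earn at most as much reward as the ordinary indices. By Lemma 1 and (4),

$$\max_PG\le z^*+\frac2{100\phi}\int a\nu\le z^*+\frac1{100\phi}\int\Big(\frac{a^2}2+2r_0a\Big).\tag{5}$$

**6. Points with $\|v(p)\|_1\ge1/2$.** Write $v=v(p)$, $\nu_p(t)=|\{i:v_i\ge t\}|$ and

$$\Psi=\int\nu_p^2=\sum_{i,j}\min\{v_i,v_j\}.$$

On each dyadic interval, let $a$ be the value of $\nu_p$ at the right endpoint, rounded down to a power of two or to zero. Then $a\le\nu_p$, and $a(t)\ge\nu_p(2t)/2$ for $t\ge h/2$. Consequently,

$$\int a\le\|v\|_1,\qquad \int a\nu_p\ge\int a^2\ge\frac{\Psi-n^2h}8\ge\frac{\Psi-\|v\|_1}8.$$

Since $G(p)=\tilde f(p)+\frac1{100\phi}\int a\nu_p$, inequality (5) yields

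$$f(p)\le z^*-\varepsilon\Psi+\big(\tfrac12+\varepsilon(1+32r_0)\big)\|v\|_1.\tag{6}$$

**7. Points with $0<\|v(p)\|_1<1/2$.** Let $y$ be the 0-1 point nearest to $p$. Put $\theta=2\|v\|_1$ and $p'=y+(p-y)/\theta$. Ranks are integers, so $y\in X$. Also $p'\in P$, because the direction $p-y$ respects the constraints tight at $y$, and all others have slack at least 1 at $y$.

As $v(p')=v/\theta$, Step 6 applies to $p'$. The second derivative of $f$ along $p'-y$ is at most $\|p'-y\|_1^2=1/4$ in absolute value. Therefore

$$f(p)\le(1-\theta)f(y)+\theta f(p')+\theta/8,$$

and (6) holds for $p$ with $\frac34$ in place of $\frac12$.

Finally, $\Phi\le\Psi$, $\|v\|_1\le2V$ and $r_0\le11\log_2n$. This gives (2), which is trivial at integral points. □

### 3.2 The effect of conditioning

Let $L$ be a solution of level at least $d-1$ with mean $p$. Relabel so that $V_1\ge\dots\ge V_n$. Then $\Phi=\sum_j(2j-1)V_j$. Put $Z_S=\prod_{i\in S}(x_i-p_i)$ and, for $i<j$,

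$$K_{ij}=\sum_Tn^{-|T|}\,\big|L(Z_{T\cup\{i,j\}})\big|,\qquad K=\sum_{i<j}K_{ij}.$$

Here $T$ ranges over the subsets of $\{1,\dots,i-1\}$ of size at most $d-2$, so $\sum_Tn^{-|T|}<3$. For the MEWCP, $K_{ij}=|y_{ij}-p_ip_j|$. Expanding $f$ around $p$ and using (A1) gives

$$L(f)\le f(p)+K.\tag{7}$$

Let $D$ be the largest expected decrease of $\Phi$ obtainable by conditioning on at most $d-1$ variables. A *ball* of radius $m$ is a set $\{x\in[0,1]^n:\|x-y\|_1\le m\}$ with $y\in\{0,1\}^n$. Its defining inequality is linear.

**Lemma 3.** *Let $\eta=\varepsilon/36$.*

1. *$K_{ij}\le6V_j$, and $K\le3\Phi-3V$.*
2. *If $L$ is a solution for a polytope contained in a ball of radius $m$, then $V\le m$, $\sum_{i:\,i<j}K_{ij}\le12mV_j$ for every $j$, and $K\le12m^2$.*
3. *$D\ge V$.*
4. *Let $0<m_1\le m_2$. If the $K_{ij}$ with $m_1\le j\le m_2$ sum to at least $\varepsilon\Phi/4$, then*
$$D\ge\frac{\eta^2\,\Phi}{\ln(1/\eta)\,\big(1+\ln\frac{m_2}{\eta m_1}\big)}.$$

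*Proof.* If $V_j=0$, then $K_{ij}=0$. Otherwise, let $L^0$ and $L^1$ be obtained by conditioning on $x_j=0$ and $x_j=1$. For $S=T\cup\{i\}$,

$$|L(Z_{S\cup\{j\}})|=V_j\,|L^1(Z_S)-L^0(Z_S)|\le V_j\big(L^1(|x_i-p_i|)+L^0(|x_i-p_i|)\big).$$

This gives part 1. In part 2, the means of $L$, $L^0$ and $L^1$ all lie in the ball. Hence $V\le m$, and the bracket sums over $i$ to at most $4m$.

Let primes denote quantities after conditioning. We have $\mathbb EV_j'=V_j-\mathbb E(p_j'-p_j)^2$. After conditioning on $x_1$, we have $\Phi'\le\sum_{j\ge2}(2j-3)V_j'$, which gives part 3.

For part 4, condition on $S=T\cup\{i\}$. Since $L(Z_S^2)\le V_i$, the Cauchy–Schwarz inequality gives

$$L(Z_{S\cup\{j\}})^2\le V_i\,(V_j-\mathbb EV_j').$$

Also $\Phi'\le\sum_j(2j-1)V_j'$, whatever the order of the $V_j'$. Hence $\sum_{j>i}j\,L(Z_{S\cup\{j\}})^2\le DV_i$. Applying Cauchy–Schwarz to the sum over $T$, we obtain

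$$\sum_{j>i}jK_{ij}^2\le9DV_i.$$

By part 1, the pairs with $i\le\eta j$ contribute at most $6\eta\Phi$. Since $\varepsilon/4=9\eta$, the pairs with $\eta j<i<j$, $m_1\le j\le m_2$ and $V_i>0$ contribute at least $3\eta\Phi$. Summing over these pairs,

$$(3\eta\Phi)^2\le\Big(\sum\frac{jK_{ij}^2}{iV_i}\Big)\Big(\sum\frac{iV_i}j\Big)\le9D\Big(\sum_{\eta m_1<i\le m_2}\frac1i\Big)\,\Phi\ln\frac1\eta.$$

Part 4 follows. □

### 3.3 Proof of Theorem 1

Level $n$ gives the convex hull [21], so we may assume $\phi\le n$. With probability at least $1-1/n$, both (2) and the conclusion of Lemma 2 hold. For a solution $L$ with mean $p$, put

$$\Gamma(L)=L(f)-z^*+\tfrac\gamma2\|p-x^*\|_1.$$

This is affine in $L$, so conditioning preserves its expectation.

**1. Two bounds on $\Gamma$.** Lemmas 1 and 2 give $f(p)\le z^*+V/2-\gamma\|p-x^*\|_1$. With (7) and Lemma 3(1), this implies $\Gamma\le3\Phi$. If we first average it with (2), we obtain instead

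$$\Gamma\le K-\tfrac\varepsilon2\Phi+\varepsilon\sigma V.$$

**2. If $\Gamma>0$, conditioning makes progress.** In this case $V>\Phi/(4\sigma)$ or $K>\varepsilon\Phi/4$. Apply Lemma 3(3) in the first case, and Lemma 3(4) with $m_1=1$ and $m_2=n$ in the second. In both cases $D\ge\rho\Phi$, for a number $\rho\in(0,1)$ with $1/\rho=O(\phi^2\log\phi\,\log n)$.

**3. Geometric convergence.** We claim that every solution of level at least $(t+1)(d-1)$ satisfies

$$\Gamma\le3(1-\rho)^t\Phi.\tag{8}$$

Step 1 covers $t=0$, and the claim is trivial when $\Gamma\le0$. Otherwise, condition as in Step 2. By induction,

$$\Gamma=\mathbb E\Gamma'\le3(1-\rho)^{t-1}\mathbb E\Phi'\le3(1-\rho)^t\Phi.$$

**4. Exactness.** Take $t=\lceil\rho^{-1}\ln(12n/\gamma)\rceil$ and $k=(t+1)(d-1)$. Since $\Phi\le nV\le n\|p-x^*\|_1$, inequality (8) gives $\Gamma\le\frac\gamma4\|p-x^*\|_1$. Thus every level-$k$ solution satisfies

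$$L(f)\le z^*-\tfrac\gamma4\|p-x^*\|_1.$$

Evaluation at $x^*$ is a level-$k$ solution of value $z^*$, so the theorem follows. □

## 4 Tree size proof

We now remove the dependence of the level on $n$ by branching. Put $\delta=10^{-4}$ and

$$H(p)=f(p)+\tfrac\varepsilon2\Phi(p).$$

**Lemma 4.** *There is $k=O(d\,\phi^2\log^3\phi)$ with the following property. Let $L$ be a level-$k$ solution for a polytope contained in a ball of radius $m>0$. Then one can condition adaptively on at most $k$ variables so that the resulting mean $p'$ satisfies*

$$L(f)\le\mathbb EH(p')+2\delta\varepsilon m^2.$$

*Proof.* Let $m_1=m\sqrt{\delta\varepsilon}$ and $m_2=48m/\varepsilon$. By parts 1 and 2 of Lemma 3, the $K_{ij}$ with $j<m_1$ sum to at most $\delta\varepsilon m^2$, and those with $j>m_2$ sum to at most $\varepsilon\Phi/4$. Call a solution *settled* if the remaining terms sum to at most $\varepsilon\Phi/4$. A settled solution has $K\le\varepsilon\Phi/2+\delta\varepsilon m^2$.

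An unsettled solution has $\Phi\le4K/\varepsilon\le48m^2/\varepsilon$. By Lemma 3(4), it also has $D\ge\rho'\Phi$, where $1/\rho'=O(\phi^2\log^2\phi)$.

Perform the best conditioning repeatedly, stopping when the solution is settled or after $t$ rounds. Since $K\le3\Phi$, the unsettled outcomes contribute at most $144(1-\rho')^tm^2/\varepsilon$ to $\mathbb EK$. This is at most $\delta\varepsilon m^2$ for some $t=O(\phi^2\log^3\phi)$. Take $k=(t+1)(d-1)$ and apply (7) to each outcome. □

Fix this $k$, and let $m_0=\sigma/\delta$. Our algorithm solves the level-$k$ relaxation at each node, with the branching constraints included in the polytope. It always selects an open node of largest bound, and it prunes by infeasibility, integrality and bound as usual.

Each node carries a radius $m$, and its polytope lies in a ball of that radius. The root has $m=2^{\lceil\log_2n\rceil}$. There are two branching rules, the first of which uses the local branching disjunction of Fischetti and Lodi [13].

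- **If $m\ge m_0$:** let $L$ be the optimal solution at the node. Among the means of the solutions $L_J$, with $J$ of order at most $k$, choose $p$ maximising $H$. Let $y$ be a 0-1 point nearest to $p$. The first child receives the constraint $\|x-y\|_1\le m/2$ and radius $m/2$. The second receives $\|x-y\|_1\ge m/2+1$ and keeps radius $m$.
- **If $m<m_0$:** branch on any fractional variable, keeping the radius.

A *chain* is a maximal path of nodes with the same radius $m\ge m_0$. To guarantee termination, we use the first rule at most $2^{k+1}$ times in a chain, and branch on variables in whatever remains of it.

**Theorem 2.** *Assume (A1) and (A2), and let $k=O(d\,\phi^2\log^3\phi)$ be as in Lemma 4. The algorithm always finds an optimal solution. With probability at least $1-1/n$, its tree has $n^{O(k)}$ nodes. The linear program at each node has $n^{O(k)}$ variables and, for the MEWCP, $n^{O(k)}$ constraints.*

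*Proof.* Only the number of nodes needs an argument. Assume (2). By the selection rule, every node that is branched on has bound at least $z^*$. We shall use $2V\le\sqrt\Phi$, which follows from $\min\{V_i,V_j\}\ge4V_iV_j$.

**1. The chosen points are nearly integral and nearly optimal.** Consider a node with $m\ge m_0$ and bound at least $z^*$, and let $p$ and $y$ be given by the first rule. Lemma 4, inequality (2) and $\sigma V\le\delta m^2$ give

$$z^*-2\delta\varepsilon m^2\le H(p)\le z^*-\tfrac\varepsilon2\Phi(p)+\delta\varepsilon m^2.$$

Hence $\Phi(p)\le6\delta m^2$, $f(p)\ge z^*-5\delta\varepsilon m^2$ and $\|p-y\|_1\le2V\le m/40$.

The random point $x$ of Lemma 1 has $\mathbb E\|x-p\|_1=2V\le m/40$ and $\mathbb E[z^*-f(x)]\le6\delta\varepsilon m^2$. By Markov's inequality, some $x\in X$ satisfies

$$\|x-p\|_1\le3m/40,\qquad f(x)\ge z^*-18\delta\varepsilon m^2.$$

**2. Chains are short.** Suppose that a chain has $M$ nodes of bound at least $z^*$, and take such a point $x$ for each. These points lie in a ball of radius $2m$. Each later $p$ is at distance more than $m/2$ from each earlier $y$. So the points $x$ are at pairwise distance at least $m/2-7m/40>m/4$.

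Apply Lemma 4 to the uniform distribution on these points. With (2), it gives

$$z^*-18\delta\varepsilon m^2\le z^*-\tfrac\varepsilon2\mathbb E\Phi(p')+2\delta\varepsilon m^2+8\delta\varepsilon m^2,$$

so $\mathbb E\Phi(p')\le56\delta m^2$.

If an outcome of the conditioning contains at least two of the points, then two independent samples from it are at expected distance $2V(p')\ge m/8$. Thus $\Phi(p')\ge m^2/64$, and such outcomes have total probability at most $64\cdot56\,\delta<1/2$. At least half of the points are therefore alone in their outcomes. There are at most $2^k$ outcomes, so $M\le2^{k+1}$.

In particular, the termination safeguard is never used. The radius is halved $O(\log n)$ times along a path, so the first rule creates $n^{O(k)}$ nodes.

**3. The remaining subtrees are small.** As in [8], we charge nodes to near-optimal solutions. Consider a subtree generated by the second rule. Its polytopes lie in a ball of radius $m_0$, say with centre $y$. Let

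$$Y=\{x\in X:\ \|x-y\|_1\le3m_0,\ f(x)\ge z^*-39m_0^2\}.$$

At a node that is branched on, the mean satisfies $f(p)\ge z^*-12m_0^2$, by (7) and Lemma 3(2). Lemma 1 and Markov's inequality then give a point of $Y$ that agrees with the variables fixed at the node. The nodes that agree with a given point lie on one path. So at most $n|Y|$ nodes of the subtree are branched on.

If $Y\ne\emptyset$, let $p$ be the mean of the uniform distribution on $Y$. By (7), Lemma 3(2) and (2), we have $\Phi(p)=O(m_0^2/\varepsilon)$. For any $\lambda>0$, the entropy of $x_j$ is at most $\lambda v_j+\ln(1+e^{-\lambda})$. Order the coordinates by decreasing $V_j$ and take $\lambda=\theta j$. Subadditivity of entropy gives

$$\ln|Y|\le\sum_j\big(2\theta jV_j+e^{-\theta j}\big)\le2\theta\Phi(p)+1/\theta.$$

With $\theta=\sqrt\varepsilon/m_0$, this is $O(\sqrt\phi\,(\phi+\log n))$. Hence $|Y|=n^{O(k)}$, which ends the proof. □

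## 5 Lower bound proof

**Theorem 3.** *There are absolute constants $c_0,\phi_0>0$ such that the following holds whenever $b\ge n/2$. In each case below, there is a MEWCP with fixed edge weights in $\{-1,0,1\}$, and node weights satisfying (A2), that has the stated property.*

1. *If $\phi_0\le\phi\le\sqrt n$, then almost surely $z_k>z^*$ for all $1\le k\le c_0\phi^2$.*
2. *If $\phi_0\le\phi\le n^{1/20}$, then with probability at least $1-1/n$, $z_k>z^*$ for all $1\le k\le c_0\phi\log_2n$.*

*Proof.* Both constructions use at most $n/2$ *active* nodes. Every other node has zero edge weights and a weight uniform on $[-n/\phi,0]$, and we set its variable to zero. This does not change $z^*$. It also makes $b-\sum_ix_i$ a non-negative constant plus a sum of factors $1-x_i$. Every RLT constraint is then a non-negative combination of bound products of order at most $k+1$.

**Part 1.** We use a random sign matrix, in the spirit of [15], and local Gaussian distributions, as in [6]. Take $M=\lfloor\phi^2/4\rfloor$ groups of $q=\lfloor n/(2M)\rfloor$ active nodes, so that $n/4\le qM\le n/2$.

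A random symmetric sign matrix of order $m$ with zero diagonal has norm $O(\sqrt m+t)$ with probability at least $1-4e^{-t^2}$ [23, Corollary 4.4.8]. Take $t^2=4m\ln(eM/m)$ and use a union bound. We obtain such a matrix $A$ of order $M$ in which every principal submatrix, of any order $m$, has norm at most $C_0\sqrt{m\ln(eM/m)}$. Here $C_0\ge1$ is absolute.

Let $c_{ij}$ be the entry of $A$ indexed by the groups of $i$ and $j$. Let $w_i=\xi_i-\frac12\sum_jc_{ij}$, with $\xi_i$ uniform on $[0,n/\phi]$. Writing $\zeta_i=2x_i-1$, we have

$$f=f_0+\tfrac14\sum_{i<j}c_{ij}\zeta_i\zeta_j+\sum_i\xi_ix_i$$

for a constant $f_0$. Hence $z^*-f_0\le\|A\|Mq^2/8+n^2/\phi=O(n^2/\phi)$.

Let $0<\alpha<1$, $2\le k+1\le\alpha M$ and $\Lambda=C_0\sqrt{\alpha M\ln(e/\alpha)}$. On any $k+1$ groups, $I+A/\Lambda$ is a covariance matrix. Draw a centred Gaussian vector with this covariance, and let $\zeta_i$ be the sign of the coordinate for the group of $i$. These local distributions are consistent, so they define a level-$k$ solution $L$.

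For nodes in different groups, $c_{ij}L(\zeta_i\zeta_j)=\frac2\pi\arcsin(1/\Lambda)\ge2/(\pi\Lambda)$. Therefore

$$L(f)-f_0\ge\binom M2\frac{q^2}{2\pi\Lambda}\ge\frac{n^2}{500\,C_0\,\phi\sqrt{\alpha\ln(e/\alpha)}}.$$

For a small enough absolute constant $\alpha$, this exceeds $z^*-f_0$.

**Part 2.** Take $r=\lfloor\phi/4\rfloor$ groups of $q=\lceil n/\phi\rceil$ active nodes. Edges between different groups have weight $-1$, and all others have weight 0. Put

$$m=\lceil n^{4/5}\rceil,\qquad T=\lfloor q/m\rfloor,\qquad \mu=m(T-1),$$

and let $w_i=\mu-qU_i$, with $U_i$ uniform on $[0,1]$. Since $n\ge\phi_0^{20}$, we may assume that $n$ is large.

For $u\in\{0,\dots,q\}^r$, let $x(u)$ select the $u_l$ heaviest nodes of each group $l$, and write $|u|=\sum_lu_l$. Some optimal solution has this form. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], with probability at least $1-1/n$ the order statistics in every group satisfy $|qU_{(j)}-j|\le\sqrt{q\ln n}$ for all $j$. The edges contribute $-\frac12(|u|^2-\sum_lu_l^2)$ to $f(x(u))$. Hence, for all $u$,

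$$\Big|f(x(u))-\tfrac12\mu^2+\tfrac12(|u|-\mu)^2\Big|\le\Delta:=n^{3/2}\sqrt{\ln n}.$$

Let $A_0$ and $A_1$ be the sets of $a\in\mathbb Z_{\ge0}^r$ with $|a|=T-1$ and $|a|=T$, respectively. Then $|A_0|\le|A_1|$ and $|A_1|\ge(T/r)^{r-1}\ge n^{(r-1)/10}$. For a function $F$ of the active variables, define

$$W(F)=\sum_{a\in A_1}F(x(ma))-r\sum_{a\in A_0}F(x(ma)).$$

Take $F=z^*-f$. Its values are at most $2\Delta$ in the second sum and at least $m^2/2-2\Delta$ in the first. Thus

$$W(F)\ge|A_1|\big(m^2/2-2(r+1)\Delta\big)\ge n^{(r-1)/10}.\tag{9}$$

On the other hand, $W(J)\le1$ for every bound product $J$. Indeed, the points $a\in\{0,\dots,T\}^r$ with $J(x(ma))=1$ form a box. Every point of this box, except its least corner, can be lowered by 1 in some coordinate without leaving the box. Each point of $A_0$ arises in this way from at most $r$ points of $A_1$.

Now suppose that $z_k=z^*$. By linear programming duality, $F=\sum_J\lambda_JJ$, with $\lambda_J\ge0$ and bound products $J$ of order at most $k+1$. Since $F\le n^2$, averaging over all assignments of the active variables gives $\sum_J\lambda_J\le2^{k+1}n^2$. Hence $W(F)\le2^{k+1}n^2$. Comparing with (9),

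$$k+1\ge\Big(\frac{r-1}{10}-2\Big)\log_2n,$$

which proves part 2 when $\phi_0$ is large enough. □

For large fixed $\phi$, the level needed for exactness on the worst instances of the model therefore lies between $\Omega(\log n)$ and $O(\log^2n)$. In particular, the branching in Theorem 2 cannot be dropped. We leave open which power of $\log n$ is correct.
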